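# Minimax Rates for Factored Optimal-Transport Robust Policy Learning over Symmetric Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal-transport (OT) adversary can move deployment contexts to places that the logged data never visit. We study offline policy learning against such shifts on an arbitrary context space, with mean rewards in an arbitrary symmetric convex class. The rates are governed by one quantity, the *noise width* $W_n$: the largest expected size of a random reward function that is sub-Gaussian at the noise level of the log. For every class, logging design and seminorm, the minimax error of reward estimation lies between $cW_n/\log n$ and $27W_n$. The logarithm is necessary up to iterated logarithms. The same width determines minimax deployment regret up to logarithms for every ambiguity set, provided that the class has an intercept and reward shifts do not erase the rewards. It also determines the usual robust regret under either of two conditions, one of which admits any such class of continuous treatment effects under any behavior policy. For Sobolev treatment effects and Wasserstein shifts, we obtain the explicit rate at every radius.

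## 1 Introduction

A policy learned from logged bandit data is seldom run on the population that produced the log. Factored distributionally robust optimization (DRO) addresses this by letting an adversary perturb contexts and rewards separately (Mu et al., 2022; Shen et al., 2024). For OT perturbations and finitely many contexts, Luong et al. (2026) obtained regret of order $DC^\star_{\rm rob}\sqrt{\log(|\mathcal X||\mathcal A|/\delta)/n}$. Here $C^\star_{\rm rob}$ measures how well the log covers an optimal policy under the worst shift. They matched this bound on a constructed family of instances and left infinite context spaces open.

Transport costs are most natural on infinite spaces, and there the problem changes. The adversary can put mass on contexts of logging probability zero, so density ratios are infinite. Rewards at those contexts can be learned only through a model. The difficulty then depends jointly on the model, the log and the ambiguity set.

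Classical minimax theory meets the same obstacle. For a general convex class, it gives the rate when the loss is a single linear functional (Donoho, 1994). It also gives the rate when the loss is the distance that measures how distinguishable two models are (Birgé, 1983; Neykov, 2023). Distribution shift produces losses of neither kind. We therefore ask: *is there one quantity that determines the minimax rate across reward classes, logs and shifts?* For symmetric convex classes, we prove that there is.

### 1.1 Problem Setup

The context space $\mathcal X$ is any measurable space. The action set $\mathcal A$ is finite and contains a default action $0$. We take $n\ge2$. The constants $c,C>0$ are universal unless stated otherwise.

**Assumption 1 (Logged data).** We observe $n$ independent pairs $(Z_i,Y_i)$, where $Z_i=(X_i,A_i)\sim\mu_i$ and $Y_i\sim Q^0_{Z_i}$ takes values in $[0,D]$. In a *random design*, all $\mu_i$ equal a known law $P^0(dx)\pi^0_x(a)$. In a *fixed design*, the $\mu_i$ are point masses.

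Conditioning on the logged contexts and actions gives a fixed design, which requires no knowledge of the behavior policy $\pi^0$.

**Assumption 2 (Reward class).** The mean of $Q^0_z$ is $\frac D2(1+f(z))$ for some $f\in\mathcal F$. Here $\mathcal F=-\mathcal F$ is a known convex set of measurable functions from $\mathcal X\times\mathcal A$ to $[-1,1]$.

Examples include tables, linear models, and Hölder, Besov, kernel and Barron balls. Write

$$\widetilde Y_i=\frac{2Y_i}D-1,\qquad \langle f,h\rangle_n=\sum_{i=1}^n\mathbb E_{\mu_i}[fh],\qquad |f|_n^2=\langle f,f\rangle_n,$$

and let $\mathcal H=L_2(\sum_i\mu_i)$. Members of $\mathcal F$ are defined everywhere, so two of them may agree in $\mathcal H$ and differ at deployment. Learners may be randomized. We assume that they and their losses are measurable.

### 1.2 Factored OT-DRO Objective

The learner is given a nonempty family $\mathcal U$ of context distributions. The main case is the OT ball of radius $\epsilon_{\mathcal X}$ around $P^0$, for a nonnegative cost $c_{\mathcal X}$ that vanishes on the diagonal. The robust reward $q(z)$ is the smallest mean in the OT ball of radius $\epsilon_{\mathcal Y}>0$ around $Q^0_z$.

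**Assumption 3 (Reward shifts).** Either $c_{\mathcal Y}(y,y')=|y-y'|$, or rewards lie in $\{0,D\}$ and $c_{\mathcal Y}\ge0$ is any bounded lower semicontinuous cost that vanishes on the diagonal.

**Lemma 1.** Under Assumption 3, $q=\psi(\frac D2(1+f))$ for a known convex, nondecreasing, 1-Lipschitz function $\psi$ with $\psi(0)=0$.

Let $\mathbb E_{P,\pi}$ denote expectation over $X\sim P$ and $A\sim\pi_X$. For a policy class $\Pi$, define

$$V_f(\pi)=\inf_{P\in\mathcal U}\mathbb E_{P,\pi}q,\qquad \operatorname{Reg}_f(\pi)=\sup_{\pi'\in\Pi}V_f(\pi')-V_f(\pi),$$

$$\overline{\operatorname{Reg}}_f(\pi)=\sup_{P\in\mathcal U}\sup_{\pi'\in\Pi}\big\{\mathbb E_{P,\pi'}q-\mathbb E_{P,\pi}q\big\}.$$

The *robust regret* $\operatorname{Reg}$ is the criterion of Luong et al. (2026). The *deployment regret* $\overline{\operatorname{Reg}}$ compares with the best policy for whichever shift occurs, as in Agarwal and Zhang (2022). Always $\operatorname{Reg}\le\overline{\operatorname{Reg}}$.

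### 1.3 Contributions

**Minimax estimation in every seminorm.** Theorems 1 and 3 show that, for every class, design and seminorm,

$$\frac{W_n}{8\lceil\log_6n\rceil+16}\ \le\ \inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|\ \le\ 27\,W_n.$$

Taking the $L_2$ norm of a target distribution determines, up to a logarithm, the rate of regression under any covariate shift. Proposition 2 shows that the gap can be as large as $c\log n/(\log\log n)^2$.

**Pessimistic learning beyond finite contexts.** Theorem 2 gives regret bounds for arbitrary policy classes under partial coverage. It requires neither density ratios nor overlap.

**Lower bounds for the given problem.** Theorem 4 matches the regret of the greedy learner up to logarithms. It applies to the reward class, design and ambiguity set at hand.

**An explicit Wasserstein rate.** Corollary 1 shows how the transport radius changes the polynomial rate for Sobolev treatment effects.

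### 1.4 Related work

**Distributionally robust offline learning.** Beyond the finite-context results above, Blanchet et al. (2023) give upper bounds for general model classes under robust partial coverage. Li et al. (2022) treat linear rewards without shifts. Recent guarantees for OT-DRO and adversarially robust classification (Birrell and Shen, 2026; Montasser, 2026; Hanneke and Shaeiri, 2026) concern a complementary problem. There the loss at a perturbed point is known and the nominal distribution must be learned. Here the loss at the perturbed point is the unknown.

**Minimax theory for convex classes.** Table 1 lists the closest results, several of which use Gaussian noise. Kpotufe and Martinet (2021) and Ma et al. (2023) obtain covariate-shift rates for Hölder and kernel classes. We know of no earlier characterization that allows both an arbitrary symmetric convex class and an arbitrary seminorm.

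| Work | Class | Loss |
|---|---|---|
| Donoho (1994) | convex | one linear functional |
| Yata (2021) | symmetric convex | regret between two policies |
| Neykov (2023) | convex | Euclidean norm of the observation space |
| Juditsky and Nemirovski (2018, 2020) | ellitopes, spectratopes | norms with a dual ball of that form |
| Luong et al. (2026) | finite tables | OT robust regret |
| **This work** | any symmetric convex class | any seminorm; regret under shift |

*Table 1: Settings with matching or nearly matching minimax bounds.*

**Techniques.** Weights that trade noise against worst-case bias go back to Donoho (1994), and Kallus (2018) uses them for policy learning. We combine them as in the polyhedral estimate of Juditsky and Nemirovski (2020), with the minimum-distance selection of Yatracos (1985). Our duality argument is related to that of Polyanskiy and Wu (2019) for one functional, and to the couplings in van Handel (2025). The information inequality in Lemma 2 follows Russo and Zou (2016). Iterating it through successive posterior means is the main new step.

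## 2 Pessimistic Policy Learning over Convex Reward Classes

We first define the width, then estimate the reward to that accuracy, and finally select a policy. Throughout, $\|\cdot\|$ is a seminorm on the span of $\mathcal F$ that is bounded on $\mathcal F$.

### 2.1 The Noise Width

**Definition 1.** A random function $F$ is *noise-like* if it takes values in the convex hull of finitely many members of $\mathcal F$ and

$$\mathbb E\exp\langle F,h\rangle_n\le\exp\big(|h|_n^2/2\big)\qquad\text{for all }h\in\mathcal H.$$

The *noise width* is

$$W_n=W_n(\|\cdot\|)=\sup\{\mathbb E\|F\|:\ F\text{ is noise-like}\}.$$

Multiplying $f/\max\{1,|f|_n\}$ by a random sign gives a noise-like function. Hence

$$\|f\|\le W_n\max\{1,|f|_n\}\le\sqrt n\,W_n\qquad(f\in\mathcal F).\tag{1}$$

In particular, the width accounts for functions that vanish on the logged support. If $W_n=0$, every member of $\mathcal F$ estimates $f$ with zero error. We assume $W_n>0$ from now on.

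### 2.2 Reward Confidence Bounds

Let $\sigma_1,\dots,\sigma_n$ be independent random signs. For a weight function $w\in\mathcal H$ and a linear functional $t$, define the noise and the worst-case bias by

$$\xi(w)=\sum_{i=1}^n\sigma_iw(Z_i),\qquad b_t(w)=\sup_{f\in\mathcal F}\big|t(f)-\langle f,w\rangle_n\big|.$$

**Proposition 1 (Nets and weights).**

1. The class $\mathcal F$ contains a finite $3W_n$-net in $\|\cdot\|$.
2. Let $T=-T$ be a finite set of linear functionals with $|t|\le\|\cdot\|$. There are weights $(w_t)_{t\in T}$ with $w_{-t}=-w_t$ and
$$J(w):=\mathbb E\max_{t\in T}\{\xi(w_t)+b_t(w_t)\}\le3W_n.$$

Fix such a net $\mathcal N$. By Hahn–Banach, we can choose $T$ so that $\|g-g'\|=\max_{t\in T}t(g-g')$ for all $g,g'\in\mathcal N$. Set

$$\widehat t=\sum_{i=1}^nw_t(Z_i)\widetilde Y_i,\qquad \widehat f\in\operatorname*{arg\,min}_{g\in\mathcal N}\ \max_{t\in T}|\widehat t-t(g)|.\tag{2}$$

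**Theorem 1 (Reward estimation).** Under Assumptions 1–2, the estimator (2) satisfies $\mathbb E\|\widehat f-f\|\le27W_n$. For each $\delta\in(0,1)$, there is an estimator $\widehat f_\delta\in\mathcal F$ such that, with probability at least $1-\delta$,

$$\|\widehat f_\delta-f\|\le\beta(\delta):=CW_n\sqrt{\log(2/\delta)}.$$

For a fixed design, $\widehat f_\delta$ is (2) itself. For a random design, it is a median of copies of (2) computed on blocks. Appendix A contains the proofs.

### 2.3 Pessimistic Policy Learning

A *coverage scale* is a function $B:\Pi\to(0,\infty]$ with $0<\inf B<\infty$. It specifies how much estimation error is tolerated along each policy. Its seminorm is

$$\|f\|_B=\sup_{\pi\in\Pi}\ \sup_{P\in\mathcal U}\ \frac{\mathbb E_{P,\pi}|f|}{B(\pi)}.$$

> **Algorithm 1: Pessimistic learning by weighting**
>
> 1. Compute the net, functionals and weights for $\|\cdot\|_B$.
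> 2. Compute $\widehat f_\delta$ and $\beta(\delta)$ from Theorem 1.
> 3. Output a policy $\widehat\pi\in\Pi$ that maximizes $V_{\widehat f_\delta}(\pi)-\frac D2\beta(\delta)B(\pi)$.

If the maximization is inexact, its error is added to the bound below.

## 3 Regret Under Partial Coverage

Coverage can also be described context by context. Let $S$ be a measurable subset of $\mathcal X\times\mathcal A$ whose sections $S_x$ all contain the action $0$. For example, $S_x$ may consist of the default and the adequately logged actions. Let $\Pi_S$ contain all stochastic policies supported in $S$, and put

$$\|f\|_S=\sup_{P\in\mathcal U}\mathbb E_P\max_{a\in S_X}|f(X,a)-f(X,0)|,\qquad W_S=W_n(\|\cdot\|_S).$$

**Theorem 2 (Regret).** Suppose that Assumptions 1–3 hold.

1. For any $\Pi$ and $B$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\pi\in\Pi$,
$$V_f(\pi)-V_f(\widehat\pi)\le CD\,B(\pi)\,W_n(\|\cdot\|_B)\sqrt{\log(2/\delta)}.$$
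2. For $\Pi=\Pi_S$, compute (2) with $\|\cdot\|_S$ and play $\widehat\pi(x)\in\arg\max_{a\in S_x}\widehat f(x,a)$. Then
$$\mathbb E\operatorname{Reg}_f(\widehat\pi)\le\mathbb E\,\overline{\operatorname{Reg}}_f(\widehat\pi)\le27DW_S.$$

If $\Pi_S$ contains an optimal unrestricted policy, part 2 also bounds unrestricted robust regret. The proof is in Appendix B.

**Remark 1 (Finite contexts).** Take a random design with law $\mu$ on a finite space, and let

$$B(\pi)=\sup_{P\in\mathcal U}\mathbb E_{P,\pi}\big[(n\mu(Z))^{-1/2}\big].$$

At an optimal policy, $B$ equals $C^\star_{\rm rob}/\sqrt n$. Moreover, $\|F\|_B\le\max_z\sqrt{n\mu(z)}\,|F(z)|$. For noise-like $F$, each $\sqrt{n\mu(z)}F(z)$ is 1-sub-Gaussian, so $W_n\le\sqrt{2\log(2|\mathcal X||\mathcal A|)}$. At fixed confidence, part 1 thus recovers the rate of Luong et al. (2026) under our assumptions.

## 4 Minimax Lower Bounds

Suppose that the noise could be an independent copy $F'$ of the signal $F$. The observation $F+F'$ would not tell the two apart, and an error of order $W_n$ would be forced. Actual noise is independent across samples, which lets nonlinear statistics extract more information. The next theorem limits that gain to a logarithm.

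**Theorem 3 (Lower bound for estimation).** For every class, design and seminorm, and with rewards in $\{0,D\}$, every estimator satisfies

$$\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|\ge\frac{W_n}{8\lceil\log_6n\rceil+16}.$$

The proof replaces a noise-like prior by its posterior mean, which is again noise-like. This divides $\mathbb E|F|_n^2$ by at least six, while changing $\mathbb E\|F\|$ by only a multiple of the minimax risk. After $O(\log n)$ repetitions, a two-point test bounds what remains.

**Proposition 2 (The logarithm is needed).** For infinitely many $n$, there are a class, a random design and a seminorm whose minimax risk is at most $CW_n(\log\log n)^2/\log n$.

Choosing an action can be easier than estimating a reward. The following assumption lets us connect the two.

**Assumption 4 (Nondegeneracy).** For some $\kappa\in(0,1]$, the class $\mathcal F$ contains $\kappa e_0$, where $e_0(x,a)=\mathbf 1\{a=0\}$, and $\psi$ has slope at least $\kappa$ on $[D/4,3D/4]$.

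The first condition asks for an intercept. By Lemma 1, the second holds whenever $\psi(D/4)\ge\kappa D/4$.

**Theorem 4 (Lower bound for regret).** Under Assumptions 1–4, for every $\mathcal U$ and $S$, every learner with outputs in $\Pi_S$ satisfies

$$\sup_{f\in\mathcal F}\mathbb E\,\overline{\operatorname{Reg}}_f(\widehat\pi)\ge\frac{c\,\kappa^3DW_S}{(\log n)^2\log(8/W_S)},$$

even with binary rewards. For a random design, the same bound holds for $\operatorname{Reg}_f$ under either of the following conditions.

**(a) Only treatment effects are modeled.**

- The class $\mathcal F$ contains every measurable $[-1,1]$-valued function of $x$ alone.
- The space $\mathcal X$ is separable metric, and $P^0$ has no atoms.
- The effects $f(\cdot,a)-f(\cdot,0)$ are continuous, and the sets $\{x:a\in S_x\}$ are open.
- The family $\mathcal U$ is an OT ball of positive radius for a bounded continuous cost.

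**(b) Advantages belong to the class, and logging is balanced within $S$.** We have $\pi^0_x(a)\ge\kappa\,\pi^0_x(S_x)$ for all $a\in S_x$. In addition, $\kappa f^\flat\in\mathcal F$ for every $f\in\mathcal F$, where

$$f^\flat(x,a)=\mathbf 1\{a\in S_x\}\Big(f(x,a)-\max_{b\in S_x}f(x,b)\Big).$$

Condition (a) places no restriction on the behavior policy. The closure property in (b) holds for tables, and for Lipschitz balls when $S_x$ is constant. Condition (b) allows $\pi^0_x(S_x)$ to be arbitrarily small.

If every $S_x$ contains at least two actions, (1) gives $W_S\ge\kappa/\sqrt n$. For fixed $\kappa$, Theorems 2 and 4 then agree within $O(\log^3n)$. Appendices C and D prove the results of this section.

## 5 An Explicit Rate Under Wasserstein Shift

Let $\mathcal X$ be the $d$-dimensional unit torus, with $P^0$ uniform and $S_x=\mathcal A=\{0,1\}$. Action $1$ is logged with probability $\eta\le1/2$, and $m=n\eta\ge2$. Let $\mathcal F$ contain all measurable $f$ bounded by one whose treatment effect is continuous and lies in the unit ball of the Sobolev space $H^s$, where $s>d/2$. Let $\mathcal U$ be the $p$-Wasserstein ball of radius $\rho\in(0,1]$, where $1\le p<\infty$.

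**Corollary 1.** Under Assumptions 3–4, both minimax regrets equal

$$D\Big(m^{-\frac{s}{2s+d}}+m^{-\frac{2s-d}{4s}}\rho^{d\nu}\Big),\qquad \nu=\min\Big\{\frac d{4s},\ \frac p{p+d}\Big\},$$

up to powers of $\log n$ and constants depending on $s,d,p,\kappa$.

The first term is the rate without context shift. At a fixed radius, the second term dominates and the rate is polynomially slower. The two values of $\nu$ correspond to an adversary that moves all mass to many small errors, or some mass to one large error. Appendix E gives the calculation.

## 6 Conclusion

The noise width combines model complexity, coverage and the geometry of the shift in one quantity. It determines reward estimation in every seminorm and, under the conditions of Theorem 4, policy learning under shift.

The results are statistical, and we make no claim of computational efficiency. The ambiguity set, including its center, is given to the learner. We leave open asymmetric classes, reward shifts outside Assumption 3, and matching robust-regret bounds outside conditions (a) and (b) or for policy classes other than $\Pi_S$.

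## Appendix A. Finite-Sample Confidence Bounds

### A.1 Finite nets (Proposition 1, part 1)

Suppose that $\mathcal F$ contains an infinite sequence $(f_j)$ with pairwise distances greater than $3W_n$. Since $|f_j|_n\le\sqrt n$, we may assume that it converges weakly in $\mathcal H$. Then $v_j=(f_{2j}-f_{2j-1})/2\in\mathcal F$ converges weakly to zero, and $\|v_j\|>3W_n/2$.

For any $M$, we can therefore choose $M$ of the $v_j$ with pairwise inner products at most $1/M$ in absolute value. Their Gram matrix has operator norm at most $n+1$, so $\sum_j\langle v_j,h\rangle_n^2\le2n|h|_n^2$. Let $F$ be a uniformly chosen one, multiplied by a random sign. The power series of $\cosh$ gives

$$\mathbb Ee^{\langle F,h\rangle_n}=\frac1M\sum_j\cosh\langle v_j,h\rangle_n\le1+\frac{\cosh(\sqrt{2n}\,|h|_n)-1}M.$$

The ratio $(\cosh(\sqrt{2n}\,y)-1)/(e^{y^2/2}-1)$ is bounded for $y>0$. Thus $F$ is noise-like for large $M$, although $\mathbb E\|F\|>W_n$. This is a contradiction. Greedy selection of separated points therefore stops and produces a finite net. ∎

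### A.2 Duality for the weights (Proposition 1, part 2)

**Step 1: exchange the infimum and the maximum.** Let $p=(p_t)$ range over probability vectors on $T$ that depend measurably on $(Z_i,\sigma_i)_{i\le n}$. Then

$$J(w)=\max_p\ \mathbb E\sum_tp_t\{\xi(w_t)+b_t(w_t)\}.$$

The set of such $p$ is convex and weakly compact in $L_2$. The objective is weakly continuous and linear in $p$, and continuous and convex in $w$. By Sion's minimax theorem, some $p$ satisfies

$$\inf_wJ(w)=\sum_t\alpha_tv_t,\qquad v_t=\inf_{w\in\mathcal H}\{\langle g_t,w\rangle_n+b_t(w)\}.$$

Here $\alpha_t=\mathbb Ep_t$, and indices with $\alpha_t=0$ are dropped. The function $g_t\in\mathcal H$ represents $w\mapsto\mathbb E[p_t\xi(w)]/\alpha_t$, which is bounded because $\mathbb E\xi(w)^2=|w|_n^2$. Since $J\ge0$ and $v_t\le b_t(0)<\infty$, every $v_t$ is finite.

**Step 2: approximate $g_t$ within $\mathcal F$.** We claim that $(g_t,v_t)$ lies in the closure of the convex set

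$$\{(f,v):f\in\mathcal F,\ v\le t(f)\}\subset\mathcal H\times\mathbb R.$$

Otherwise, separation gives $w\in\mathcal H$ and $\lambda\ge0$ with

$$\sup_{f\in\mathcal F}\{\lambda t(f)-\langle f,w\rangle_n\}<\lambda v_t-\langle g_t,w\rangle_n.$$

By symmetry of $\mathcal F$, the absolute value in the definition of $b_t$ can be removed. If $\lambda>0$, the weight $w/\lambda$ contradicts the definition of $v_t$. If $\lambda=0$, large multiples of $w$ give $v_t=-\infty$, because $t$ is bounded on $\mathcal F$. This proves the claim.

Consequently $|g_t|\le1$ almost everywhere. Also, for each $\gamma\in(0,1/2]$, there are $f_t\in\mathcal F$ with $|f_t-g_t|_n\le\gamma$ and $t(f_t)\ge v_t-\gamma$.

**Step 3: construct a noise-like prior.** Given $(Z_i,\sigma_i)_{i\le n}$, draw an index $\tau$ from $p$. Then $\langle g_\tau,h\rangle_n=\mathbb E[\xi(h)\mid\tau]$. If $|h|\le1$ pointwise, Jensen's inequality and the bound $\cosh y\le1+0.6y^2$ on $[-1,1]$ give

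$$\mathbb Ee^{\langle g_\tau,h\rangle_n}\le\prod_i\mathbb E\cosh h(Z_i)\le e^{0.6|h|_n^2}.$$

For a distribution $\alpha'\ll\alpha$, put $\bar g=\sum_t\alpha'_tg_t$, so that $|\bar g|\le1$. The Gibbs variational principle with $h=\bar g$ gives $\operatorname{KL}(\alpha'\|\alpha)\ge0.4|\bar g|_n^2$. Applying that principle again, now for any $h\in\mathcal H$, we obtain

$$\log\mathbb Ee^{\langle g_\tau,h\rangle_n}=\max_{\alpha'}\{\langle\bar g,h\rangle_n-\operatorname{KL}(\alpha'\|\alpha)\}\le\tfrac58|h|_n^2.$$

Let $F=\varepsilon f_\tau/2$, where $\varepsilon$ is an independent sign. By Cauchy–Schwarz,

$$\mathbb Ee^{\langle F,h\rangle_n}\le\Big(\mathbb Ee^{\varepsilon\langle g_\tau,h\rangle_n}\ \mathbb Ee^{\varepsilon\langle f_\tau-g_\tau,h\rangle_n}\Big)^{1/2}\le e^{(5/16+\gamma^2/4)|h|_n^2}.$$

Thus $F$ is noise-like, and $2W_n\ge\sum_t\alpha_tv_t-\gamma$. Letting $\gamma\to0$ gives $\inf J\le2W_n$.

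Choose weights with $J\le3W_n$. Replacing $w_t$ by $-w_{-t}$ preserves $J$, because $b_t(-w)=b_{-t}(w)$ and $\xi$ is symmetric in law. By convexity, the weights $(w_t-w_{-t})/2$ have both required properties. ∎

### A.3 Reward estimation (Theorem 1)

Since $\xi$ is centered, $b_t\ge0$ and the weights are odd in $t$, both $\max_tb_t(w_t)$ and $\mathbb E\max_t|\xi(w_t)|$ are at most $3W_n$. Let $\Delta=\max_t|\widehat t-t(f)|$. We have $\mathbb E\widehat t=\langle f,w_t\rangle_n$ and $|\widetilde Y_i|\le1$. Symmetrization and the contraction principle therefore give

$$\mathbb E\Delta\le2\,\mathbb E\max_t|\xi(w_t)|+\max_tb_t(w_t)\le9W_n.$$

Take $g\in\mathcal N$ within $3W_n$ of $f$. The criterion in (2) is at most $\Delta+3W_n$ at $g$, and hence also at $\widehat f$. By the choice of $T$, $\|\widehat f-g\|\le2\Delta+6W_n$. Thus $\|\widehat f-f\|\le2\Delta+9W_n$, which proves the expectation bound.

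*Fixed design.* Khintchine's inequality gives $|w_t|_n\le\sqrt2\,\mathbb E|\xi(w_t)|\le3\sqrt2W_n$. So $\Delta$ is a convex, $3\sqrt2W_n$-Lipschitz function of $(\widetilde Y_i)$. A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $y$ with probability at most $e^{-y^2/(8\ell^2)}$ (Boucheron et al., 2013, Theorem 6.10). This gives the confidence bound.

*Random design.* Let $k=\lceil8\log(1/\delta)\rceil$. If $k>n$, output zero and use (1). Otherwise, apply (2) to $k$ disjoint blocks of size $n'=\lfloor n/k\rfloor$. Multiplying a prior by $\sqrt{n'/n}$ shows that $W_{n'}\le\sqrt{2k}\,W_n$.

Each block estimate is within $108W_{n'}$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the blocks with probability at least $1-\delta$. Select the estimate that is the center of the smallest ball containing more than half of the estimates. On that event its error is at most $324W_{n'}$. ∎

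## Appendix B. Policy-Learning Guarantees

### B.1 The robust reward (Lemma 1)

Let $\bar y$ be the nominal mean. Under the absolute cost, transport lowers the mean by at most $\epsilon_{\mathcal Y}$. Scaling rewards toward zero attains this bound or reaches zero. Hence $\psi(\bar y)=(\bar y-\epsilon_{\mathcal Y})_+$.

In the binary case, Lemma 1 of Luong et al. (2026) gives

$$q=\sup_{0\le\lambda\le D/\epsilon_{\mathcal Y}}\{\mathbb Es_\lambda(Y)-\lambda\epsilon_{\mathcal Y}\},\qquad s_\lambda(y)=\inf_{y'\in[0,D]}\{y'+\lambda c_{\mathcal Y}(y,y')\}.$$

Since $0\le s_\lambda(y)\le y$, we have $\mathbb Es_\lambda(Y)=\bar y\,s_\lambda(D)/D$. Thus $\psi$ is a supremum of affine functions with slopes in $[0,1]$, and $\psi(0)=0$. ∎

### B.2 Regret (Theorem 2)

On the event of Theorem 1, Lemma 1 gives $|V_{\widehat f_\delta}(\pi)-V_f(\pi)|\le\frac D2\beta(\delta)B(\pi)$ for all $\pi$. The objective of Algorithm 1 therefore lies between $V_f(\pi)-D\beta(\delta)B(\pi)$ and $V_f(\pi)$. Comparing its values at $\widehat\pi$ and $\pi$ proves part 1.

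For part 2, and for later use, define

$$r_f(\pi;x)=\max_{a\in S_x}f(x,a)-\sum_a\pi_x(a)f(x,a).$$

Lemma 1 gives $\overline{\operatorname{Reg}}_f(\pi)\le\frac D2\sup_P\mathbb E_Pr_f(\pi;X)$. With $h=\widehat f-f$, the greedy policy satisfies $r_f(\widehat\pi;x)\le2\max_{a\in S_x}|h(x,a)-h(x,0)|$. Hence $\overline{\operatorname{Reg}}_f(\widehat\pi)\le D\|h\|_S$, and Theorem 1 applies. ∎

## Appendix C. Proof of the Minimax Lower Bounds

Rewards are binary in this appendix, and $L=\lceil\log_6n\rceil$.

### C.1 Step 1: Contraction of noise-like priors

Call a sup-norm continuous map $\iota$ with values in $\mathcal F$ an *embedding* if $|\iota f|\le1/2$ pointwise and $|\iota f-\iota f'|_n\le\frac14|f-f'|_n$.

**Lemma 2.** Let $\iota$ be an embedding of $\mathcal F$.

1. Let $F$ be noise-like. Let $O$ consist of data generated from $\iota F$ and an independent random seed. Then $F'=\mathbb E[F\mid O]$ is noise-like, and $\mathbb E|F'|_n^2\le\frac16\mathbb E|F|_n^2$.
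2. If $|f|_n\le1$, the data laws under $\iota f$ and $\iota(-f)$ are within total variation $1/2$.

*Proof.* For random signs with means $a,b\in[-\frac12,\frac12]$, relative entropy is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. The data laws therefore satisfy

$$\operatorname{KL}(\mathbb P_{\iota f}\|\mathbb P_{\iota f'})\le\tfrac1{12}|f-f'|_n^2.$$

Pinsker's inequality gives part 2. Using $\mathbb P_{\iota0}$ as a reference law bounds the mutual information by $I(F;O)\le\frac1{12}\mathbb E|F|_n^2$.

The function $F'$ lies in the same convex hull as $F$, and it is noise-like by Jensen's inequality. For each value of $O$ and each $h$, the Gibbs variational principle gives

$$\operatorname{KL}\big(\operatorname{Law}(F\mid O)\,\|\,\operatorname{Law}(F)\big)\ge\langle F',h\rangle_n-\tfrac12|h|_n^2.$$

Take $h=F'$ and average over $O$. This gives $\mathbb E|F'|_n^2\le2I(F;O)$. ∎

Start from any noise-like $F_0$ and apply part 1 successively, with fresh data each time and possibly different embeddings. Since $|F_0|_n^2\le n$, the resulting sequence $F_0,\dots,F_L$ satisfies $\mathbb E|F_L|_n^2\le1$. Hence

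$$\mathbb E\max\{1,|F_L|_n\}\le2.\tag{3}$$

### C.2 Step 2: Estimation (Theorem 3)

Suppose that $\widehat f$ has worst-case risk $R$. Use $\iota f=f/4$ and $\widetilde f=4\widehat f$. On data from $\iota f$, we have $\mathbb E\|\widetilde f-f\|\le4R$.

The errors of $\widetilde f$ at $f$ and $-f$ sum to at least $2\|f\|$. If $|f|_n\le1$, part 2 of Lemma 2 therefore gives $\|f\|\le8R$. By rescaling, $\|f\|\le8R\max\{1,|f|_n\}$ for all $f\in\mathcal F$. By (3), $\mathbb E\|F_L\|\le16R$.

At stage $j$, compute $\widetilde f$ from the data that define $F_{j+1}$. Conditional Jensen gives

$$\mathbb E\|\widetilde f-F_{j+1}\|\le\mathbb E\|\widetilde f-F_j\|\le4R.$$

So $\mathbb E\|F_j-F_{j+1}\|\le8R$. Summing over $j$ gives $\mathbb E\|F_0\|\le(8L+16)R$. Taking the supremum over $F_0$ proves Theorem 3. ∎

### C.3 Step 3: From decisions to level sets

A good policy need not reveal the reward function. However, if we raise the default reward by $u$, it must reveal where another action gains more than $u$. We follow these level sets through the sequence $F_0,\dots,F_L$.

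Let $\mathcal F_+=\mathcal F+[-2,2]e_0$, which is contained in $(3/\kappa)\mathcal F$. Define

$$g_f(x)=\max_{a\in S_x}\{f(x,a)-f(x,0)\}.$$

For $f\in\mathcal F$, this function takes values in $[0,2]$. For a family $\mathcal U'$ of context laws, write $\mathsf U(g)=\sup_{P\in\mathcal U'}\mathbb E_Pg$.

**Lemma 3.** Suppose that $\mathcal U'$ and $\mathcal U$ define the same seminorm $\|\cdot\|_S$ on $\mathcal F$. Let $\iota$ be an embedding of $\mathcal F_+$. Suppose that a learner with outputs in $\Pi_S$ satisfies $\mathbb E_{\iota f}\mathsf U(r_f(\widehat\pi;\cdot))\le R$ for all $f\in\mathcal F_+$. Then

$$W_S\le(64+32L^2)R\log(8/W_S).$$

*Proof.* Every policy in $\Pi_S$ satisfies $r_f+r_{-f}\ge g_f$. Part 2 of Lemma 2 and rescaling give

$$\mathsf U(g_f)\le4R\max\{1,|f|_n\}\qquad(f\in\mathcal F).\tag{4}$$

Fix a noise-like $F_0$ and a level $y\in(0,2]$. Put $\gamma=y/(4L)$ and $u_j=y-(2j+1)\gamma$ for $0\le j<L$. Construct $F_{j+1}$ from $F_j$ with the embedding $f\mapsto\iota(f+u_je_0)$, and run the learner on the same data $O_j$.

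Fix a context $x$ and suppress it from the notation. Write

$$p=1-\widehat\pi(0),\qquad \ell(f)=\sum_a\widehat\pi(a)\{f(a)-f(0)\}.$$

Given $O_j$, the map $\ell$ is linear, and $\ell(f)\le p\,g_f$. The gap $r=r_{F_j+u_je_0}(\widehat\pi;x)\ge0$ equals

$$r=(g_{F_j}-u_j)_+-\ell(F_j)+u_jp.$$

This identity has two consequences.

- If $g_{F_j}>u_j+\gamma$, then $r\ge(1-p)\gamma$. So $\mathbf 1\{g_{F_j}>u_j+\gamma\}\le p+r/\gamma$.
- By linearity, $\mathbb E[r\mid O_j]\ge u_jp-\ell(F_{j+1})\ge p(u_j-g_{F_{j+1}})$. So $p\le\mathbf 1\{g_{F_{j+1}}>u_j-\gamma\}+\mathbb E[r\mid O_j]/\gamma$.

Combine these inequalities, apply the monotone sublinear functional $\mathsf U$, and take expectations. Since $\mathsf U(\mathbb E[r\mid O_j])\le\mathbb E[\mathsf U(r)\mid O_j]$, we obtain

$$\mathbb E\,\mathsf U(\mathbf 1\{g_{F_j}>u_j+\gamma\})\le\mathbb E\,\mathsf U(\mathbf 1\{g_{F_{j+1}}>u_j-\gamma\})+\frac{2R}\gamma.$$

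The levels telescope from $y$ down to $y/2$. Markov's inequality, (3) and (4) now give

$$\mathbb E\,\mathsf U(\mathbf 1\{g_{F_0}>y\})\le\frac2y\,\mathbb E\,\mathsf U(g_{F_L})+\frac{8L^2R}y\le\frac{(16+8L^2)R}y.$$

Integrate over $y\in(0,2]$, using the trivial bound $1$ for $y\le W_S/4$. This gives

$$\mathbb E\,\mathsf U(g_{F_0})\le W_S/4+(16+8L^2)R\log(8/W_S).$$

The same bound holds for $-F_0$, and $\|F_0\|_S\le\mathsf U(g_{F_0})+\mathsf U(g_{-F_0})$. Take the supremum over $F_0$ and rearrange. ∎

### C.4 Step 4: Hard instances (Theorem 4)

By Lemma 3, it suffices in each case to find $\iota$ and $\mathcal U'$ such that the relevant regret under $\iota f$ is at least $c\kappa^3D\,\mathsf U(r_f)$. Since $|\iota f|\le1/2$, all means lie in $[D/4,3D/4]$, where $\psi$ has slope at least $\kappa$.

*Deployment regret.* Take $\mathcal U'=\mathcal U$ and $\iota f=\kappa f/12\in\frac14\mathcal F$. Then $\overline{\operatorname{Reg}}_{\iota f}\ge(\kappa^2D/24)\,\mathsf U(r_f)$.

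*Condition (a).* Let $\mathcal X_0$ be countable and dense in $\mathcal X$. Let $\mathcal U'$ contain the members of $\mathcal U$ concentrated on $\mathcal X_0$.

We first check that $\mathcal U'$ defines the same seminorm. Given $P\in\mathcal U$, mix it with an arbitrarily small amount of $P^0$. The mixture has a coupling with $P^0$ of cost strictly below $\epsilon_{\mathcal X}$. Round each destination to the nearest of the first $k$ points of $\mathcal X_0$. By bounded convergence, the rounded law is in $\mathcal U'$ for large $k$. The integrand in $\|f\|_S$ is bounded and lower semicontinuous, so Fatou's lemma proves the claim.

Now take

$$\iota f(x,a)=\frac\kappa{24}f(x,a)-\mathbf 1\{x\in\mathcal X_0\}\Big(\frac18+\frac\kappa{24}\max_{b\in S_x}f(x,b)\Big).$$

The first term lies in $\frac18\mathcal F$. The second depends only on $x$ and is bounded by $1/4$, so $\iota f\in\frac38\mathcal F$. Since $P^0(\mathcal X_0)=0$, this is an embedding.

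The maximum of $\iota f$ over $S_x$ equals $-1/8$ on $\mathcal X_0$ and is at least $-1/8$ elsewhere. The optimal robust value is therefore at least $\psi(7D/16)$. Under any $P\in\mathcal U'$, a policy earns at most $\psi(7D/16)-(\kappa^2D/48)\,\mathbb E_Pr_f$. Hence $\operatorname{Reg}_{\iota f}\ge(\kappa^2D/48)\,\mathsf U(r_f)$.

*Condition (b).* Take $\mathcal U'=\mathcal U$ and $\iota f=\kappa^2f^\flat/12$. Positive homogeneity of $f\mapsto f^\flat$ gives $\iota f\in\frac14\mathcal F$. For $h=f-f'$, balanced logging implies

$$\pi^0_x(S_x)\max_{b\in S_x}h(x,b)^2\le\kappa^{-1}\sum_b\pi^0_x(b)h(x,b)^2.$$

Thus $|f^\flat-f'^\flat|_n\le(1+\kappa^{-1/2})|h|_n$, and $\iota$ is an embedding. The best robust reward in $S_x$ equals $\psi(D/2)$ at every context. Therefore

$$\operatorname{Reg}_{\iota f}=\overline{\operatorname{Reg}}_{\iota f}\ge(\kappa^3D/24)\,\mathsf U(r_f).\qquad∎$$

## Appendix D. Necessity of the Logarithm (Proposition 2)

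We build a signal from $M$ blocks. No block can be estimated accurately on its own, but the location of each block is detectable and reveals the preceding one.

**Step 1: the class.** Let $M$ be large, $d_k=M^{10k}$ and $n=9d_M^2$. A node of depth $k\le M$ is a sequence $v=(u_1,\dots,u_k)$ with $u_j\in\{\pm1\}^{d_j}$. For a node of depth $k<M$, put $d(v)=d_{k+1}$. There is one action. A context consists of independent uniform vectors $\varphi_v\in\{\pm1\}^{d(v)}$, one for each internal node.

Let $\lambda$ be a signed measure on the leaves with total mass $|\lambda|$ at most one. Write $\lambda(v)$ and $|\lambda|(v)$ for the masses below $v$. The class $\mathcal F$ consists of the functions

$$f=n^{-1/2}\sum_v\theta_v^\top\varphi_v,\qquad \theta_v=\sum_u\lambda(vu)\,u.$$

They satisfy $|f|\le n^{-1/2}\sum_{k=1}^Md_k\le1$. Put

$$a_v=\frac{\|\theta_v\|_2}{\sqrt{d(v)}}\le|\lambda|(v),\qquad \|f\|=\frac1M\sum_{k=0}^{M-1}\ \max_{\operatorname{depth}(v)=k}a_v.$$

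Let $\lambda$ be a point mass at a uniform leaf. Integrating the signs successively and using Bessel's inequality shows that this prior is noise-like. Its norm is one, so $W_n\ge1$.

**Step 2: the estimator.** Split the data into three equal parts. On part $l$, compute $\widehat\theta_v^{(l)}=3n^{-1/2}\sum_i\widetilde Y_i\varphi_v(X_i)$. Each error $\widehat\theta_v^{(l)}-\theta_v$ is a centered $C$-sub-Gaussian vector. For $1\le y\le d(v)$, we have $\|\widehat\theta_v^{(1)}\|_2\le C\sqrt{d(v)}$ with probability at least $1-e^{-y}$. Conditioning on the first part then gives, with probability at least $1-Ce^{-y}$,

$$\big|\widehat\theta_v^{(1)\top}\widehat\theta_v^{(2)}/d(v)-a_v^2\big|\le C\sqrt{y/d(v)}.$$

There are at most $2^{2d_k}$ nodes of depth $k$. Take $y=2d_k+2\log M$ at that depth. With probability at least $1-C/M$, all these errors are at most $M^{-4}$.

Mark an internal node if its estimate of $a_v^2$ is at least $2M^{-4}$. On the event above, marked nodes have $a_v\ge M^{-2}$, so there are at most $M^2$ at each depth. Unmarked internal nodes have $a_v\le2M^{-2}$.

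If some depth has more than $M^2$ marks, output zero. Otherwise, estimate $\theta_v$ by projecting $\widehat\theta_v^{(3)}$ onto the span of $\{u:vu\text{ is marked}\}$. At each depth these spans have total dimension at most $M^2$. The projected noise therefore contributes at most $CM/\sqrt{d_1}$ to the risk. The bias is always at most one, so the failure event contributes $O(1/M)$.

**Step 3: the bias.** Work on the event of Step 2. Depth $M-1$ contributes at most $1/M$. At a shallower node $v$, the bias divided by $\sqrt{d(v)}$ is at most $\sum_w|\lambda(w)|$, summed over unmarked children $w$.

Call $v$ *heavy* if $|\lambda|(v)\ge1/M$, and *light* otherwise. At a light node the sum is at most $1/M$. It remains to bound its total over the heavy nodes.

Light children of heavy nodes have disjoint subtrees, so they contribute at most $1$. For a heavy internal node $w$, let $w^*$ be a child of largest $|\lambda|$-mass, and put $o(w)=|\lambda|(w)-|\lambda|(w^*)$. Then

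$$|\lambda(w)|\le|\lambda(w^*)|+o(w)\le a_w+2o(w).$$

There are at most $M^2$ heavy internal nodes, so the terms $a_w$ for the unmarked ones sum to at most $2$. Moving to a child other than $w^*$ at least halves the mass. Each leaf is therefore counted at most $1+\log_2M$ times in $\sum_{w\text{ heavy}}o(w)$.

The total over heavy nodes is thus $O(\log M)$, and the risk is $O(\log M/M)$. Since $\log n\asymp M\log M$, the proposition follows. ∎

## Appendix E. The Sobolev Rate (Corollary 1)

Condition (a) of Theorem 4 holds, so it suffices to compute $W_S$. Constants here may depend on $s,d,p$.

**Upper bound.** Let $F$ be noise-like and $\Theta=F(\cdot,1)-F(\cdot,0)$. Expand $\Theta=\sum_{j\ge0}\Theta_j$ by levels in a periodized orthonormal basis of sufficiently regular, compactly supported wavelets. The coefficients satisfy $\sum_{j,k}4^{js}\theta_{jk}^2\le C$ (Giné and Nickl, 2016, Chapter 4).

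For a basis function $\varphi$, apply Definition 1 to multiples of the function that equals $\varphi/(n\eta)$ on action $1$ and $-\varphi/(n(1-\eta))$ on action $0$. This shows that $\theta_{jk}$ is sub-Gaussian with variance proxy $2/m$. Hence $A_j=\max_k|\theta_{jk}|$ satisfies $\mathbb EA_j\le C\sqrt{(j+1)/m}$.

Put $h=2^{-j}$, $a=Ch^{-d/2}A_j$ and $b=Ch^{s-d/2}$. Then $|\Theta_j|\le\min\{a,b\}$. Counting large coefficients shows that $\{|\Theta_j|>y\}$ is covered by $K\le b^2/y^2$ cubes of side $Ch$.

Transport moves at most $(\rho/t)^p$ mass farther than $t$. So every $P\in\mathcal U$ gives these cubes mass at most

$$\inf_{t>0}\{CK(h+t)^d+(\rho/t)^p\}\le CKh^d+C(K\rho^d)^{p/(p+d)}.$$

The mass is also at most one, so the exponents may be lowered. With $\nu_0=d/(4s+2d)$, it is at most

$$C(h^{2s}/y^2)^{\nu_0}+C(b^2\rho^d/y^2)^\nu.$$

Both exponents are below $1/2$. Integrating over $0<y<\min\{a,b\}$ and using $2\nu\le d/(2s)$ gives

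$$\sup_P\mathbb E_P|\Theta_j|\le Ch^{2s\nu_0}a^{1-2\nu_0}+C\rho^{d\nu}b^{\frac d{2s}}a^{1-\frac d{2s}}\le CA_j^{\frac{2s}{2s+d}}+C\rho^{d\nu}A_j^{1-\frac d{2s}}.$$

Levels above $C\log m$ contribute at most $1/m$ in the supremum norm. Summing over the other levels and applying Jensen's inequality bounds $DW_S$ by $C(\log m)^{3/2}$ times the stated rate.

**Lower bound.** Let $K=k^d\le m^{d/(2s+d)}$ for an integer $k$. On a regular grid, place $K$ disjoint smooth bumps of width $h=(K/m)^{1/(2s)}\le1/k$ and height

$$c(mh^d)^{-1/2}=c\,m^{-\frac{2s-d}{4s}}K^{-\frac d{4s}}.$$

Let $F(\cdot,1)$ be their sum with independent signs, and let $F(\cdot,0)=0$. For small $c$, each bump has squared $L_2$ norm at most $1/m$. The squared $H^s$ norm of the sum is at most $Cc^2K/(mh^{2s})\le1$, by interpolation between integer orders. Thus $F$ is noise-like. Three choices of $K$ give the required bounds.

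1. Take $K$ as large as allowed and $P=P^0$. This gives $W_S\ge c\,m^{-s/(2s+d)}$.
2. Take $k=\lceil\sqrt d/\rho\rceil$ and move all mass to the nearest bump center. This gives $W_S\ge c\,m^{-(2s-d)/(4s)}\rho^{d^2/(4s)}$. If this $K$ is not allowed, the same bound follows from the first choice.
3. Take $K=1$ and move the mass within distance $c\rho^{p/(p+d)}$ of the center to the center. The cost is at most $\rho^p$, and we obtain $W_S\ge c\,m^{-(2s-d)/(4s)}\rho^{dp/(p+d)}$.

Theorems 2 and 4 complete the proof. ∎
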